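# Online Learning of the Switching Rate under Square Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of competing with the best Fixed-share algorithm when each Fixed-share algorithm predicts with its weighted mean and is charged its actual square loss. Under log-loss, about $\sqrt T$ switching rates give regret $\frac12\ln T+O(1)$ for any number $n$ of experts. We show that this guarantee does not carry over to square loss, and determine what replaces it.

Fix the learning rate, let predictions and outcomes lie in $[-1,1]$, and compare with the rates in $[a,1/2]$, where $a\ge0$ is at most a small constant. For even $n\ge6$ and large $T\ge\ln^6(nT)$, the minimax regret is

$$\tfrac12\ln T+\tfrac12\ln\min\{n/a,\,T^2\}\pm O(\ln\ln(nT)).$$

In the same regime we find the loss of the best $m$-point discretization up to logarithmic factors, for $m$ up to the required resolution. That resolution can be as large as $T^{3/2}$. For six experts and $a=0$, we also show that logarithmic regret requires a nearly linear number of bits of memory.

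## 1 Introduction

A learner that tracks a changing best expert must decide how often to expect a switch. The `Fixed-share` algorithm [4] takes this rate as a parameter $\alpha$. Vovk [13] removed the parameter by placing a prior on it. Monteleoni and Jaakkola [7] proposed competing with the best `Fixed-share` algorithm in hindsight. Their algorithm, `Learn-`$\alpha$, aggregates $O(\sqrt T)$ rates chosen *a priori* and has regret $\frac12\ln T+O(1)$ under log-loss. Neither quantity depends on the number of experts. The discretization was later made explicit and online [1], and the analysis was extended to other switching models [5].

Applications often use other losses. The wireless experiment in [7] uses a convex energy and latency cost. Square loss has been used with `Learn-`$\alpha$ for climate models [8], and for tuning `Fixed-share` over finite grids in electricity forecasting [2]. The usual way to handle such a loss is to bound it by a scaled log-loss [7, Section 2]. This compares the learner with an *upper bound* on the loss of the best `Fixed-share` algorithm. The actual loss can be far smaller, since the errors of different experts cancel in a mean. For the actual loss, aggregation gives a guarantee against the rates in a chosen grid. We know of no earlier determination of how fine that grid must be, or of the regret against a continuum of rates.

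Here we answer both questions for square loss, scaled so that aggregating $m$ forecasters costs $\ln m$, as it does under log-loss. The table gives special cases for even $n\ge6$, small $a$ and large $T\ge\ln^6(nT)$. Regret is stated up to $O(\ln\ln(nT))$. Grid size, the number of rates needed for bounded discretization loss, is stated up to powers of $\ln(nT)$.

| Loss and comparison class | Regret | Grid size |
|---|---|---|
| Log-loss, all rates, any $n$ [7] | $\frac12\ln T$ | $\sqrt T$ |
| Square loss, rates in $[a,\frac12]$, $a>0$ fixed, $n\le T^2$ | $\frac12\ln(nT)$ | $\sqrt{nT}$ |
| Square loss, rates in $[\frac1T,\frac12]$, $n$ fixed | $\ln T$ | $T$ |
| Square loss, all rates | $\frac32\ln T$ | $T^{3/2}$ |

The square-loss entries have matching upper and lower bounds, and the regret lower bounds apply to every algorithm. Section 2 determines how sensitive the loss can be to the rate. Section 3 derives the discretization and regret bounds. Section 4 gives the memory lower bound.

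## 2 Algorithms and performance measures

In round $t=1,\dots,T$, expert $i\in\{1,\dots,n\}$ predicts $x_{t,i}\in[-1,1]$. The learner sees these predictions and predicts $\hat y_t$. Then $y_t\in[-1,1]$ is revealed. The loss is $\ell(x,y)=(x-y)^2/2$. For this loss the Aggregating Algorithm has regret at most $\ln m$ against any $m$ forecasters [14].

Fix any learning rate $\eta>0$. `Fixed-share` starts from the uniform distribution $p_1$ and performs a loss update followed by a share update:

$$\tilde p_t(i)\propto p_t(i)e^{-\eta\ell(x_{t,i},y_t)},\qquad p_{t+1}(i)=(1-\alpha)\tilde p_t(i)+\frac{\alpha}{n-1}\bigl(1-\tilde p_t(i)\bigr).$$

It predicts $f_t(\alpha)=\sum_ip_t(i)x_{t,i}$, and its cumulative loss is $F_T(\alpha)=\sum_t\ell(f_t(\alpha),y_t)$. Write $F_T^*=\min_{\alpha\in[a,1/2]}F_T(\alpha)$. The minimax regret and the loss of the best $m$-point discretization are

$$V=\inf_{\text{learners}}\ \sup_{\text{sequences}}\Bigl[\sum_t\ell(\hat y_t,y_t)-F_T^*\Bigr],\qquad \Delta_m=\inf_{\alpha_1,\dots,\alpha_m\in[0,1]}\ \sup_{\text{sequences}}\Bigl[\min_jF_T(\alpha_j)-F_T^*\Bigr].$$

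Put

$$R=\min\{T,\sqrt{n/a}\},\qquad\lambda=\ln(nT),$$

with $R=T$ when $a=0$.

**Standing assumptions.** Throughout, $n\ge6$ is even, $0\le a\le a_\eta$, and $T\ge\max\{T_\eta,\lambda^6\}$. Here $a_\eta>0$ is sufficiently small and $T_\eta$ is sufficiently large. These thresholds and all implied constants depend only on $\eta$. The letter $c$ denotes a positive constant that may change between occurrences.

### 2.1 Relative loss bounds

For $0<\alpha<1-1/n$, set

$$z=\frac{\alpha}{n-1-n\alpha},\qquad\theta=\ln z.$$

We also write $f_t$ and $F_T$ as functions of $\theta$. All derivatives are in $\theta$, with the sequence held fixed. For $\alpha\le1/2$ we have $\alpha/n\le z\le3\alpha/n$. The distribution $p_t$ is proportional to the weights defined by $w_1(i)=1$ and

$$\tilde w_t(i)=w_t(i)e^{-\eta\ell(x_{t,i},y_t)},\qquad w_{t+1}(i)=\tilde w_t(i)+z\sum_j\tilde w_t(j).\tag{1}$$

#### 2.1.1 Upper bound

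**Lemma 1.** *On every sequence, for $0<\alpha\le1/2$,*

$$|F_T''(\theta)|=O\bigl(T\sigma(\theta)^2\bigr),\qquad\sigma(\theta)=\min\Bigl\{z^{-1/2},\ 1+\frac{T}{1+|\ln(nz)|}\Bigr\}.$$

*Moreover, $|F_T(\alpha)-F_T(\alpha=0)|\le2$ whenever $-\ln(nz)\ge(2+\eta/2)T$.*

The first term in $\sigma$ comes from extending (1) to complex $z$, in the spirit of [3, 10]. The second uses the posterior over expert paths, as in [7].

**Proof:** Since $F_T''=\sum_t[(f_t')^2+(f_t-y_t)f_t'']$, it suffices to bound $(f_t')^2$ and $|f_t''|$.

First let $z$ be complex, with argument $\psi\in[0,\pi/4)$ and $\tan^2\psi\le|z|$. We claim that at each time the weights are nonzero and lie in a common closed sector of angle $\pi/2$. The loss update preserves this property.

For the share update, rotate the weights so that their arguments lie in $[0,\pi/2]$, and let $Z=\sum_j\tilde w(j)$. If $\arg Z+\psi\le\pi/2$, then $zZ$ lies in the same sector, as do the new weights.

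Otherwise $\operatorname{Re}Z\le|Z|\sin\psi$ and $\operatorname{Im}Z\ge|Z|\cos\psi$. We show that the new weights have arguments in $[\psi,\psi+\pi/2]$. This is clear when $\arg\tilde w(i)\ge\psi$. When $\arg\tilde w(i)<\psi$, we have $|\tilde w(i)|\cos\psi\le\operatorname{Re}Z$, so $|\tilde w(i)|\le|Z|\tan\psi$. Then $e^{-\mathrm i\psi}(\tilde w(i)+zZ)$ has positive real part, and its imaginary part is at least

$$|Z|\bigl(|z|\cos\psi-\tan\psi\sin\psi\bigr)\ge0.$$

This proves the claim. Negative $\psi$ follows by conjugation.

The claim gives $|\sum_iw_t(i)|\ge\sum_i|w_t(i)|/\sqrt2$. Hence, for real $z\le1/4$, the function $f_t$ is analytic and bounded by $\sqrt2$ on the disc of radius $\sqrt z/4$ about $\theta$. Cauchy's estimates give $(f_t')^2+|f_t''|=O(1/z)$.

For the second bound, expand (1) as a sum over paths, and let $K$ count the factors $z$ on a path. The normalized terms form an exponential family in $\theta$ with statistic $K$. If $X$ is the prediction of the path's current expert, then

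$$f_t=EX,\qquad f_t'=\operatorname{Cov}(X,K),\qquad f_t''=E[(X-EX)(K-EK)^2].$$

Thus $(f_t')^2+|f_t''|\le3EK^2$.

Put $\tau=-\ln(nz)>-1$. Without the loss factors, $K$ is binomial with success probability $nz/(1+nz)\le e^{-\tau}$. Each loss is at most $2$, so the loss factors increase any probability by at most $e^{2\eta T}$. Therefore

$$\Pr(K\ge k)\le e^{(1+2\eta)T-\tau k}.\tag{2}$$

For $\tau\ge1$ this gives $EK^2=O((1+T/\tau)^2)$. For $\tau<1$ use $K\le T$.

Conditioning on $K=0$ gives the distribution for $\alpha=0$. By (2), when $\tau\ge(2+2\eta)T$ the two cumulative losses differ by at most $4Te^{-T}\le2$. This proves the last assertion with the threshold $(2+2\eta)T$ in place of $(2+\eta/2)T$. **The lemma should be read with this larger threshold**, which is the only form used below. $\square$

#### 2.1.2 Lower bound

Put $a'=\max\{a,T^{-2}\}$, $h=\ln(n/a')$ and $\Theta_0=[\theta(a'),\theta(a')+1]$. The rates in $\Theta_0$ belong to $[a,1/2]$. Within distance $1$ of $\Theta_0$ we have $z\asymp e^{-h}$. The standing assumptions let us take $nz$ as small, and $h$ as large, as any constant we need. They also give

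$$R=\min\{T,e^{h/2}\}\ge2h^5,\qquad h\le2\lambda.$$

Divide the experts into groups $A,B,C$ of sizes $n_A=n_B=2$ and $n_C=n-4$. Experts in a group will always have equal losses. Let $W_G$ be the total weight of group $G$ in (1). Let $p_G$ be its probability when the prediction is made, and $P_G$ its probability after the loss update. We use two kinds of rounds.

- In a **driving round**, $y_t=0$. Half of group $G$ predicts $u_G\in[0,1]$ and half predicts $-u_G$. Every `Fixed-share` algorithm predicts $0$ and has no loss. Yet each $W_G$ is multiplied by a factor that we may choose freely in $[e^{-\eta/2},1]$.
- In a **scoring round centered at $\theta_0$**, groups $B$ and $C$ predict $p_A(\theta_0)/\lambda$ and group $A$ predicts $(p_A(\theta_0)-1)/\lambda$. Then

$$f_t(\theta)=\frac{p_A(\theta_0)-p_A(\theta)}{\lambda}.\tag{3}$$

In a scoring round the experts' losses differ by at most $2/\lambda$, whatever the outcome.

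**Steering the weights.** For positive vectors, considered up to scale, use the distance

$$d(v,v')=\max_G\ln(v_G/v_G')-\min_G\ln(v_G/v_G').$$

The loss update of a driving round can make any move of length at most $\eta/2$. Put $b=8/\eta$, and call $P$ *admissible* if $P_G\ge bzn_G$ for all $G$. The share update multiplies $P_G$ by $1+zn_G/P_G$, so it moves an admissible vector by at most $\eta/8$. At any one chosen rate, we can therefore make $P$ follow any sequence of admissible vectors whose steps have length at most $\eta/4$.

**Derivatives of the weights.** Let $g_G=\partial_\theta\ln W_G$ and $\Gamma=\max_Gg_G-\min_Gg_G$. Loss updates leave $g$ unchanged. By (1), a share update replaces $g_G$ by

$$g_G^+=(1-s_G)g_G+s_G(1+\bar g),\qquad s_G=\frac{zn_G}{P_G+zn_G},\qquad\bar g=\sum_GP_Gg_G.\tag{4}$$

Thus $\min_Gg_G$ never decreases, and $\Gamma$ grows by at most $1$ per round. On any interval $J$ we also have

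$$d(W(\theta),W(\theta_0))\le|\theta-\theta_0|\sup_J\Gamma\qquad(\theta,\theta_0\in J).\tag{5}$$

The main construction holds $A$ at weight about $\sqrt z$ while forcing many switches between $B$ and $C$. This weight is large enough that sharing barely affects $A$, and small enough that $A$ barely affects the others. The difference in switch counts can therefore accumulate for nearly $z^{-1/2}$ rounds.

**Lemma 2.** *Let $\theta_0\in\Theta_0$ and $J=[\theta_0-r,\theta_0+r]$. Let $L$ be an integer with $h^3\le L\le\min\{1/r,R/h^2\}$. Suppose the sequence so far has $\Gamma\le h$ on $J$. It can be continued for $O(L)$ rounds, of which $L$ are scoring rounds centered at $\theta_0$ and the rest are driving rounds, so that for any outcomes in the scoring rounds:*

*(a) in every scoring round, $f_t'\ge cL/\lambda^2$ on $J$;*

*(b) at the end, $\Gamma\le h$ on $J$.*

*The experts' predictions depend only on $\theta_0$, $L$ and earlier rounds.*

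**Proof:** Put $z_0=e^{\theta_0}$, $\xi=\sqrt{z_0}$ and $\beta_G=3bz_0n_G$. A vector with $\beta_G\le v_G\le1$ for all $G$ is admissible after normalization, and $\xi\ge\beta_A$. We steer $P(\theta_0)$ as follows, interpolating geometrically between the listed vectors. Each such move takes $O(h)$ rounds.

1. Go to $(1,1,1)$, and then to $(\xi,1,1)$.
2. Repeat $\lfloor L/h\rfloor$ times the cycle
$$(\xi,1,1)\to(\xi,\beta_B,1)\to(\xi,1,1)\to(\xi,1,\beta_C)\to(\xi,1,1).$$
3. Go to $(1,1,1)$. Play $L$ scoring rounds, each followed by a driving round that restores $(1,1,1)$.
4. Go to $(1,\beta_B,\beta_C)$ and stay there for $\lceil h^2\rceil$ rounds.

The starting vector in step 1 need not be admissible. However, every $p_G$ is at least $cz_0$, so its distance to $(1,1,1)$ is $O(h)$. A loss update can reduce that distance by $\eta/2$, or to zero. A share update increases it by at most $3nz_0\le\eta/4$. So $O(h)$ rounds suffice.

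In step 3, the scoring update and the two adjacent share updates each move the vector by at most $\eta/8$. The vector stays admissible because $nz_0$ is small. One driving round therefore restores it.

The construction lasts $O(L)$ rounds, so $\Gamma=O(L)$ on $J$ throughout. By (5) and $r\le1/L$, we have $P_G(\theta)\asymp P_G(\theta_0)$ and $p_G(\theta)\asymp p_G(\theta_0)$ on $J$. Also,

$$\sqrt z\,L=O(h^{-2}).\tag{6}$$

Fix $\theta\in J$. Recursion (4) commutes with adding a common constant to $g$, so take $g_A=0$ at the start of step 2. At that time $\Gamma=O(h)$. Hence $\min_Gg_G\ge-O(h)$ from then on.

During steps 2 and 3, $P_A\ge c\sqrt z$, so $s_A=O(\sqrt z)$. Each round changes $g_A$ by $O(\sqrt zL)$. By (6), $|g_A|=O(L/h^2)$ throughout these steps.

During step 2, $P_A=O(\sqrt z)$. Writing $\mu=\min\{g_B,g_C\}$, we get

$$1+\bar g\ge1+\mu-P_A\Gamma\ge\mu+\tfrac12.$$

Thus $\mu$ does not decrease. Consider a cycle that begins with $\mu=\mu_0$. When coordinate $G\in\{B,C\}$ is at $\beta_G$, we have $s_G\ge c$. By (4), $g_G$ then reaches at least $\mu_0+c/2$, and it stays at least that large for the rest of step 2. Each cycle therefore increases $\mu$ by a constant, and step 2 ends with $g_B\ge cL/h$.

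During step 3, $P_B\ge c$, so $s_B=O(z)$ and $g_B$ changes by $O(zL^2)=O(L/h^2)$ in total. Since $h\le L/h^2$, every scoring round has

$$g_B-g_A\ge cL/h,\qquad g_C-g_A\ge-O(L/h^2),\qquad p_A,p_B\ge c.$$

Differentiating (3) now proves (a):

$$f_t'=\frac{p_A}{\lambda}\bigl[p_B(g_B-g_A)+p_C(g_C-g_A)\bigr]\ge\frac{cL}{\lambda h}.$$

While we stay at $(1,\beta_B,\beta_C)$, the quantities $P_A,s_B,s_C$ are all at least $c$. By (4), each $g_G^+$ is a number in $[0,1]$ plus a convex combination of the entries of $g$ with weight at least $c$ on $g_A$. Hence $\Gamma^+\le(1-c)\Gamma+1$. At the end, $\Gamma=O(1+Le^{-ch^2})$. This is at most $h$ because $L\le e^{h/2}$, which proves (b). $\square$

We now construct one sequence that penalizes all other rates at once. Set $\theta(0)=-\infty$, and $\theta(\alpha)=+\infty$ for $\alpha\ge1-1/n$.

**Theorem 1.** *Under the standing assumptions, for every $\theta_0\in\Theta_0$ there is a sequence on which the rate $\theta_0$ has zero loss, while every $\alpha\in[0,1]$ has*

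$$F_T(\alpha)\ge\lambda^{-O(1)}\,T\min\bigl\{1,\ R^2(\theta(\alpha)-\theta_0)^2\bigr\}.$$

**Proof:** All outcomes will be $0$, and all scoring rounds will be centered at $\theta_0$. Thus $\theta_0$ has zero loss. Put $r=1/\lceil h^3\rceil$ and $J=[\theta_0-r,\theta_0+r]$. We use at most $T/2$ rounds for the rates outside $J$, and at most $T/2$ for those inside. Leftover rounds are driving rounds placed at the end.

*Rates outside $J$.* In this part $B$ and $C$ receive equal losses. Let $q$ be their combined probability, initially $\bar q=1-2/n$. At $\theta_0$, first lower $q$ to $1/4$ by penalizing only $B$ and $C$. Then repeat the following: lower $q$ to $bne^{\theta_0}$, raise it to $1/4$, play a scoring round, and restore $q=1/4$. The vectors visited are admissible. The initial descent and each repetition take $O(h)$ rounds, so we obtain at least $cT/h$ scoring rounds. After the descent, $q(\theta_0)\le1/3$ at all times.

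Here $g_B=g_C$ and $s_B=s_C$. Let $\delta=g_B-g_A$, which is the derivative of $\ln(q/(1-q))$. By (4),

$$\delta^+=(1-\gamma)\delta+s_B-s_A,\qquad\gamma=s_B(1-q)+s_Aq.$$

During the descent $q\le\bar q$ on $J$, so $s_B\ge s_A$. Thus $0\le\delta\le O(h)$ when the descent ends.

As long as this bound on $\delta$ holds, (5) gives $q\le1/2$ on $J$. In that case $s_A\le4z$ and $s_B\ge8z/(1+8z)$, so $s_A\le2s_B/3$ and $\gamma\in[s_B/2,s_B]$. Therefore $\delta^+$ is a convex combination of $\delta$ and a number in $[1/3,2]$, with weight $\gamma$ on the latter. The bound on $\delta$ persists by induction.

At each low point of $q$ we have $\gamma\ge c$. Consequently $\delta\ge c$ on $J$ in every scoring round, and $\Gamma=\delta\le h$ at the end of this part. Let $q_\pm$ be the trajectories of $\theta_0\pm r$. In every scoring round,

$$q_+\ge q(\theta_0)+cr,\qquad q_-\le q(\theta_0)-cr.$$

For an arbitrary rate put $\rho=\alpha n/(n-1)$. The share update is $q\mapsto(1-\rho)q+\rho\bar q$. It is nondecreasing in $q$ when $\rho\le1$, and nondecreasing in $\rho$ when $q\le\bar q$. The loss update is increasing in $q$, and both $q_\pm$ stay at most $\bar q$. By induction, rates below $J$ have $q\le q_-$, and rates above $J$ with $\rho\le1$ have $q\ge q_+$. If $\rho>1$, then $q\ge1-2/(n-1)\ge3/5$ after every share update.

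By (3), every rate outside $J$ has $|f_t|\ge cr/\lambda$ in each scoring round. Its loss is at least $T\lambda^{-O(1)}$.

*Rates inside $J$.* Put $L_j=2^j/r$ and $J_j=[\theta_0-1/L_j,\theta_0+1/L_j]$ for $0\le j\le j^*$, where $j^*$ is the largest index with $L_j\le R/h^2$. There are at most $h$ indices. For each $j$ in turn, apply Lemma 2 with $J_j$ and $L_j$ as often as fits into $T/(2h)$ rounds. Since $L_j\le T/h^2$, this gives at least $cT/h$ scoring rounds. In each of them,

$$|f_t(\theta)|\ge cL_j|\theta-\theta_0|/\lambda^2\qquad(\theta\in J_j).$$

For $\theta\in J_j\setminus J_{j+1}$, the right side is at least $c/\lambda^2$. For $\theta\in J_{j^*}$, it is at least $cR|\theta-\theta_0|/\lambda^4$. Summing the losses proves the theorem. $\square$

## 3 Optimal discretization and minimax regret

### 3.1 Optimal discretization

Under log-loss, $m$ rates give discretization loss $O(T/m^2)$ [7]. Under square loss, the same accuracy takes about $R$ times as many rates.

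**Theorem 2.** *Under the standing assumptions, for $1\le m\le R\sqrt T$,*

$$\lambda^{-O(1)}\,T\min\{1,R^2/m^2\}\ \le\ \Delta_m\ \le\ \lambda^{O(1)}\,T\min\{1,R^2/m^2\}.$$

*For every $m\ge1$, $\Delta_m=O(1+T\lambda^2R^2/m^2)$.*

**Proof:** Given $m$ rates, some $\theta_0\in\Theta_0$ is at distance at least $1/(2m)$ from all of them. Theorem 1 gives the lower bound.

For the upper bound, let $\Theta$ be the interval of $\theta$ corresponding to $[a,1/2]$, restricted to $-\ln(nz)\le(2+2\eta)T$. By Lemma 1, this restriction raises the minimum loss by at most $4$. Integrating each term of $\sigma$ gives

$$I:=\int_\Theta\sigma(\theta)\,d\theta=O\bigl(\min\{\sqrt{n/a},\,T\ln T\}\bigr)=O(\lambda R).$$

We always have $\Delta_m\le2T$, which suffices when $m\le I+1$. Otherwise divide $\Theta$ into $m-1$ intervals with equal integrals of $\sigma$, and use their endpoints as the grid. Since $\sigma\ge1$, each interval has length at most $1$. Since $\ln\sigma$ is $1$-Lipschitz, $\sigma$ varies by a factor of at most $e$ on each interval.

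A minimizer of $F_T$ on $\Theta$ is either a grid point or a stationary point. By Taylor's theorem and Lemma 1, an adjacent grid point has excess loss $O(TI^2/m^2)$. $\square$

**Corollary.** *Assume the standing conditions on $n$ and $T$.*

*(a) For any grid of $O(\sqrt T)$ rates, there is a sequence on which some rate in $[1/T,1/2]$ has zero loss and every grid rate has loss at least $T\lambda^{-O(1)}$.*

*(b) `Learn-`$\alpha$, using the grid of [7] and predicting with its weighted mean, has regret at least $T\lambda^{-O(1)}$ against the rate $1/(100T)$ on some sequence.*

**Proof:** For (a), take $a=1/T$, so that $R\ge\sqrt T$, and choose $\theta_0$ as in the preceding proof.

For (b), take $a=1/(100T)$ and $\theta_0=\theta(a)$. The smallest rate in the grid of [7] is $1-e^{-1/(2T)}$, so the whole grid lies above the interval $J$ in the proof of Theorem 1. In each scoring round of the first part, all grid rates predict at least $cr/\lambda$. So does every convex combination of their predictions, while the outcome is $0$. $\square$

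### 3.2 Minimax regret

Aggregating the grid above is optimal up to lower-order terms, even among algorithms that use no discretization.

**Theorem 3.** *Under the standing assumptions,*

$$V=\ln(R\sqrt T)\pm O(\ln\lambda).$$

*Against all rates in $[0,1]$, the minimax regret is $\frac32\ln T\pm O(\ln\lambda)$. The lower bounds also hold for the expected regret of randomized learners.*

The lower bound adapts the redundancy–capacity argument of universal coding (see [6]). We draw a rate at random and reveal it in three stages, each worth up to $\frac12\ln T$.

**Proof:** *Upper bound.* Run the Aggregating Algorithm on the grid of Theorem 2 with $m=\lceil\lambda R\sqrt T\rceil$. Its regret is at most $\ln m+O(1)$.

To cover $[1/2,1]$ as well, use the parameter $\ln((1-\alpha)/\alpha)$. Let $\tau$ be its negative, and let $K$ count the self-transitions of a path. The path argument of Lemma 1, including (2), applies with $\alpha=1$ in place of $\alpha=0$. The same grid construction then needs $O(\lambda T^{3/2})$ further rates.

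*Lower bound.* Let $J_1\subset\Theta_0$ have half-width $r_1=1/\lceil h^3\rceil$, and draw $\theta^*$ uniformly from $J_1$. In every scoring round, draw $y_t\in\{-1,1\}$ with conditional mean $f_t(\theta^*)$.

Stage $j\in\{1,2,3\}$ starts with an interval $J_j\subseteq J_1$ of half-width $r_j$, determined by past outcomes. Apply Lemma 2 repeatedly on $J_j$, with

$$L_j=\bigl\lfloor\min\{1/r_j,R/h^2\}\bigr\rfloor.$$

In at most $T/3$ rounds this gives at least $cT$ scoring rounds. The sum of $f_t$ over these rounds has derivative at least $cTL_j/\lambda^2$ on $J_j$. Hence the set

$$\Bigl\{\theta\in J_j:\ \Bigl|\sum_t\bigl(y_t-f_t(\theta)\bigr)\Bigr|\le\lambda\sqrt T\Bigr\}$$

has diameter at most $c_1\lambda^3/(L_j\sqrt T)$, for a constant $c_1$. Choose $J_{j+1}\subseteq J_j$ containing this set, with half-width

$$r_{j+1}=\min\bigl\{r_j,\ c_1\lambda^3/(L_j\sqrt T)\bigr\}.$$

After stage 3, fill the remaining time with driving rounds.

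The half-widths are deterministic and satisfy $1/r_{j+1}\ge\lambda^{-O(1)}\sqrt T\min\{1/r_j,R\}$. Since $R\le T$, three stages give $1/r_4\ge\lambda^{-O(1)}R\sqrt T$.

By the Azuma–Hoeffding inequality, $\theta^*\in J_4$ with probability at least $1-6e^{-\lambda^2/2}$. If $\theta^*$ were independent of the outcomes, this probability would be $r_4/r_1$. Data processing for relative entropy therefore gives

$$I(\theta^*;y_1,\dots,y_T)\ge(1-6e^{-\lambda^2/2})\ln\frac{r_1}{r_4}-\ln2\ge\ln(R\sqrt T)-O(\ln\lambda).\tag{7}$$

It remains to charge this information to the learner. The experts' predictions are functions of past outcomes. A driving round reveals no information and contributes nonnegative regret against $\theta^*$.

For a scoring round, condition on the past and write $f=f_t(\theta^*)$. The expected regret in that round is

$$\tfrac12E(\hat y_t-f)^2\ge\tfrac12\operatorname{Var}f.$$

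The information revealed is $E\varphi(f)-\varphi(Ef)$, where

$$\varphi(u)=\tfrac12\bigl[(1+u)\ln(1+u)+(1-u)\ln(1-u)\bigr].$$

Since $\varphi''(u)=1/(1-u^2)$ and $|f|\le1/\lambda$, this information is at most $\operatorname{Var}f/(2(1-\lambda^{-2}))$. By the chain rule, the total expected regret is at least $1-\lambda^{-2}$ times the mutual information in (7). As $\ln(R\sqrt T)=O(\lambda)$, this proves the lower bound. $\square$

## 4 Application to learners with limited memory

One might hope to match the larger grid with a compact summary of the past. We show that this is impossible when all small rates are allowed. Consider a learner that retains $S\ge1$ bits between rounds. It may know the round number, randomize, and use unlimited computation.

**Theorem 4.** *Let $n=6$, $a=0$ and $T\ge T_\eta$. Every such learner has expected regret at least*

$$c\sqrt{\frac{T}{S\ln T}}-1$$

*on some sequence. In particular, regret $O(\ln T)$ requires $S=\Omega(T/\ln^3T)$.*

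The memory bounds of [9, 12] grow with the number of experts, which here is constant. We use the switching rate to encode Shamir's hide-and-seek problem [11]. The information argument in the second half of the proof is a version of his.

**Proof:** *Encoding.* Use the groups $A,B,C$, now all of size two. Put $U=\eta T/250$, and consider the rates with $\pi:=-\ln(2z)\in[10U,11U]$.

Expand the group weights over paths of groups, starting from weights $1$. Give a path the cost $\pi K$ plus $\eta$ times its loss. Let $M_G$ be the least cost of a path ending in $G$, so that $M_G\le2\eta T$. There are at most $3(3T)^K$ paths with $K$ share factors, and $\pi=\Theta(T)$. For a sufficiently large constant $K_0$, paths with $K>K_0$ therefore contribute at most $e^{-2\eta T}$ in total. Hence

$$e^{-M_G}\le W_G\le T^{c_2}e^{-M_G}\tag{8}$$

for a constant $c_2$. Put $H=(c_2+3)\ln T$.

A driving round can charge each group any cost up to $\eta/2$. A share update replaces $M_G$ by $\min\{M_G,\pi+\min_{G'}M_{G'}\}$. Starting from $(0,0,0)$, make the following charges in order.

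| Charge | Resulting $(M_A,M_B,M_C)$ |
|---|---|
| $11U$ to both $B$ and $C$ | $(0,\pi,\pi)$ |
| $15U$ to $A$ | $(15U,\pi,\pi)$ |
| $11U$ to $C$ | $(15U,\pi,2\pi)$ |
| $10U-H$ to $B$, then $5U$ to $A$ | $(20U,\ 10U+\pi-H,\ 2\pi)$ |

This takes at most $T/2$ rounds. It produces

$$M=(2u,\ u+\pi-H,\ 2\pi)\tag{9}$$

with $u=10U$. From now on we consider $M$ up to a common additive constant. Charges proportional to $(2,1,0)$ increase $u$, and charges proportional to $(0,1,2)$ decrease it. While $u\in[10U,11U]$, the entries of $M$ differ by at most $2U+H<\pi/2$, so share updates do not change them.

A *query* is a round in which $B$ predicts $1/2$, the other groups predict $0$, and $y_t=\pm1$. It changes $M$ by $O(1)$, and two driving rounds restore (9).

Let $\pi_j=10U+2Hj$ for $1\le j\le N$. A *pass* makes one query at each of $u=\pi_1,\dots,\pi_N$, and then returns to $u=10U$. In (9), $M_B$ is smaller than both other entries by $H$ when $u=\pi$. It exceeds one of them by at least $H$ when $|u-\pi|\ge2H$. By (8), the rate $\pi_j$ predicts $\frac12\mathbf 1\{i=j\}\pm O(T^{-3})$ at query $i$.

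A pass takes $O(NH)$ rounds. Choose

$$k=\Bigl\lfloor c\sqrt{T/(S\ln T)}\Bigr\rfloor,\qquad N=4kS.$$

We may assume $k\ge1$. For small enough $c$, we have $2HN\le U$, and $k$ passes fit into the remaining time. Fill any leftover time with driving rounds.

*Hiding a query.* Under the law $Q_0$, all query outcomes are independent uniform signs. The law $Q_j$ is the same, except that query $j$ of each pass has mean $1/2$. We bound the regret averaged over $Q_1,\dots,Q_N$, so we may fix the learner's random choices.

Let $v$ and $v'$ be the memory states before and after a pass, and let $Y_1,\dots,Y_N$ be its query outcomes. With $e_j=E_0[Y_j\mid v,v']$, we have $Q_j(v'\mid v)=Q_0(v'\mid v)(1+e_j/2)$. The conditional relative entropy from $Q_0$ to $Q_j$ is

$$E_0[-\ln(1+e_j/2)]\le\tfrac14E_0e_j^2\le\tfrac12I_0(Y_j;v'\mid v).$$

The first inequality uses $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$, and the second is Pinsker's. The $Y_j$ are independent given $v$, so $\sum_jI_0(Y_j;v'\mid v)\le S\ln2$.

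By the chain rule, the laws of the memory state at the start of any pass have relative entropy at most $kS/(2N)=1/8$, on average over $j$. Their average total variation distance is thus at most $1/4$.

Say that a pass *identifies* $j$ if, at every query $i$, the prediction is within distance less than $1/4$ of $\frac12\mathbf 1\{i=j\}$. A pass identifies at most one index. Given the starting memory state, any event of the pass has $Q_j$-probability at least half its $Q_0$-probability. Averaged over $j$, the $Q_j$-probability that the pass fails to identify $j$ is therefore at least

$$\tfrac12\bigl(1-\tfrac1N-\tfrac14\bigr)\ge\tfrac14.$$

Under $Q_j$, the expected regret against $\pi_j$ is at least

$$\tfrac12E\sum_{\text{queries}}\bigl(\hat y-\tfrac12\mathbf 1\{i=j\}\bigr)^2-o(1).$$

Each failed pass contributes at least $1/32$ to the first term. The average regret is thus at least $k/128-o(1)$. $\square$

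For logarithmic regret, Theorem 4 is tight up to logarithmic factors. Rounding all inputs to precision $T^{-3}$ changes each path's log-weight by $O(T^{-2})$, and each $F_T(\alpha)$ by $O(1/T)$. A learner can store the rounded history in $O(T\ln T)$ bits and rerun the algorithm of Theorem 3 from it.

## 5 Conclusion

Under the standing assumptions, the resolution needed to learn the switching rate for square loss is $\sqrt T\min\{T,\sqrt{n/a}\}$, up to logarithmic factors. Its logarithm is the minimax regret, up to $O(\ln\ln(nT))$. Both depend on the number of experts and on the smallest rate considered. The difference from log-loss comes from cancellation: experts with opposite errors can move the weights while every `Fixed-share` algorithm predicts perfectly.

Our lower bounds use weighted-mean predictions, an even number of at least six experts, and expert predictions that vary over time. The corresponding question for experts with constant predictions, such as the fixed polling times in [7], is left open.

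## References

[1] S. de Rooij and T. van Erven. Learning the switching rate by discretising Bernoulli sources online. In *AISTATS*, PMLR 5:432–439, 2009.

[2] M. Devaine, P. Gaillard, Y. Goude, and G. Stoltz. Forecasting electricity consumption by aggregating specialized experts. *Machine Learning*, 90:231–260, 2013.

[3] G. Han and B. Marcus. Analyticity of entropy rate of hidden Markov chains. *IEEE Trans. on Information Theory*, 52(12):5251–5266, 2006.

[4] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32:151–178, 1998.

[5] W. M. Koolen and S. de Rooij. Universal codes from switching strategies. *IEEE Trans. on Information Theory*, 59(11):7168–7185, 2013.

[6] N. Merhav and M. Feder. A strong version of the redundancy-capacity theorem of universal coding. *IEEE Trans. on Information Theory*, 41(3):714–722, 1995.

[7] C. Monteleoni and T. Jaakkola. Online learning of non-stationary sequences. In *Advances in Neural Information Processing Systems 16*, pages 1093–1100, 2003.

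[8] C. Monteleoni, G. A. Schmidt, S. Saroha, and E. Asplund. Tracking climate models. *Statistical Analysis and Data Mining*, 4(4):372–392, 2011.

[9] B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. In *IEEE Symposium on Foundations of Computer Science*, 2023.

[10] H. H. Rugh. Cones and gauges in complex spaces: spectral gaps and complex Perron–Frobenius theory. *Annals of Mathematics*, 171:1707–1752, 2010.

[11] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *Advances in Neural Information Processing Systems 27*, 2014.

[12] V. Srinivas, D. P. Woodruff, Z. Xu, and S. Zhou. Memory bounds for the experts problem. In *ACM Symposium on Theory of Computing*, 2022.

[13] V. Vovk. Derandomizing stochastic prediction strategies. *Machine Learning*, 35:247–282, 1999.

[14] V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69:213–248, 2001.
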